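\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lz}{\mathsf{L}}
\newcommand{\Rz}{\mathsf{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Df}[1]{\mathsf{D}_f(#1\|Q)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PQ}{\triangle_Q(\M)}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Solution to Empirical Risk Minimization with $f$-Divergence Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Daunas, Esnaola, Perlaza, and Poor on empirical risk minimization with $f$-divergence regularization (ERM-$f$DR). The theorem identifies the unique solution and shows that it is also the unique minimizer of the expected empirical risk under an $f$-divergence constraint. Both assertions are read off one identity, obtained by integrating the gap between $f$ and a tangent line. No multiplier theorem, G\^ateaux differential, or convex conjugate is used, and the separability assumption is removed. The idea is classical: the proof matches, but does not improve in substance upon, the pointwise argument already known for the regularized problem. Additionally, short proofs are obtained for the dual solution and for the continuity of the normalization function, the latter without second derivatives.
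\end{abstract}

\section{Introduction}

Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) selects a probability measure on a set of models by trading expected empirical risk against divergence from a reference measure. Finite sets of models are covered by~\cite{teboulle}. General sets are treated in~\cite{alquier}, under a growth condition on the conjugate of $f$, and in~\cite{isit}, under the assumption that a normalization factor exists. The main theorem of Daunas, Esnaola, Perlaza, and Poor~\cite[Theorem~1]{source} gives the solution under the latter assumption, and shows that it also solves the problem in which the divergence appears as a constraint.

The same problems have been studied in other areas. Breuer and Csisz\'ar~\cite{breuer} analyze both in the context of model risk, building on the duality theory of Csisz\'ar and Mat\'u\v{s}~\cite{matus}. Picard-Weibel and Guedj~\cite{picard} verify optimality in the regularized problem through the Fenchel--Young inequality. More recently, Westerhout and Nguyen~\cite{westerhout} solve the regularized problem by minimizing the integrand pointwise, with uniqueness following from strict convexity. Sufficiency arguments of this kind go back at least to Everett~\cite{everett} and Zahl~\cite{zahl}.

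\subsection{Motivation}

The proof in~\cite[Appendix~B]{source} works through necessary conditions. It supposes that a minimizer exists, applies a multiplier theorem in a function space, and computes a G\^ateaux differential. It then determines the sign of a multiplier and shows that the risk and the divergence are monotone in that multiplier. Five auxiliary results are used. One of them treats $f$ as Lipschitz continuous, which already fails for the relative entropy. Proofs by duality require instead the conjugate of $f$ and the properties of its derivative. Neither set of tools is needed, because the hypotheses of the theorem already supply the candidate solution.

\subsection{Contributions}

This work proves all of~\cite[Theorem~1]{source}, that is, optimality and uniqueness in both problems, from the single identity~\eqref{EqIdentity}. The only fact about convexity that enters is that a strictly convex function lies above its tangents. The terms are arranged so that they can be integrated without any integrability estimate. The separability assumption of~\cite{source} is not used, and Lemma~\ref{LemConverse} shows that its role is in the converse statement.

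The idea is not new, and the extent of the simplification is as follows. Identity~\eqref{EqIdentity} is a Pythagorean identity for a Bregman distance~\cite{bregman}, of the type studied in~\cite{matus}. The passage from the regularized problem to the constrained one is Everett's~\cite{everett}. The resulting proof is much simpler than that of~\cite{source} and uses fewer tools than those based on conjugates. It is, however, the same in substance as the pointwise argument of~\cite{westerhout} followed by Everett's observation, and no claim is made that it is simpler than that combination.

Two further results of~\cite{source} are then derived in a few lines each: the solution to the dual problem, and the continuity of the normalization function. The second is obtained under weaker hypotheses and on a larger set than in~\cite{source}.

\section{Preliminaries}

\subsection{Notation}

Fix a Borel probability measure $Q$ on a set $\M\subseteq\mathbb{R}^d$, and write $\PQ$ for the set of probability measures $P\ll Q$. All integrals are over $\supp Q$, which has full measure. A formula for a Radon--Nikodym derivative specifies one version of it.

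\begin{definition}[$f$-divergence~\cite{csiszar}]
Let $f$ be a real convex function on $(0,\infty)$ with $f(1)=\dot f(1)=0$, where $\dot f$ denotes the derivative. Extend $f$ to zero by its limit, which may be infinite. For $P\in\PQ$,
\begin{equation}
\Df{P}\triangleq\int f\Big(\frac{\dd P}{\dd Q}\Big)\,\dd Q .
\end{equation}
\end{definition}

The normalization at $1$ is that of~\cite{source}, and it implies $f\ge0$. When $f$ is strictly convex and differentiable, $\dot f$ is continuous and strictly increasing, and its inverse on its range is denoted by $\dot f^{-1}$. In this case, for $u\ge0$ and $v>0$, let
\begin{equation}\label{EqGap}
b(u,v)\triangleq f(u)-f(v)-\dot f(v)(u-v).
\end{equation}
The function $b(\cdot,v)$ vanishes at $v$ and has derivative $\dot f(u)-\dot f(v)$ at $u>0$. It therefore decreases strictly on $[0,v]$ and increases strictly on $[v,\infty)$, so that
\begin{equation}\label{EqTangent}
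b(u,v)\ge0,\quad\text{with equality if and only if } u=v.
\end{equation}

\subsection{The Learning Problem}

The elements of $\M$ are called models. A dataset $((x_i,y_i))_{i=1}^n$, a prediction rule $h$, and a nonnegative loss $\ell$ determine the empirical risk
\begin{equation}
\Lz(\theta)\triangleq\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i).
\end{equation}
The dataset is fixed and omitted from the notation. All that matters below is that $\Lz:\M\to[0,\infty)$ is measurable. The expected empirical risk of $P$ is $\Rz(P)\triangleq\int\Lz\,\dd P$.

The definitions in~\cite{source} take both $\Rz$ and $f(0)$ to be finite, although some examples there have $f(0)=\infty$. To cover all these cases, only the following weaker convention is adopted:
\begin{equation}\label{EqProper}
\Rz(P)+\Df{P}<\infty\ \text{ for some } P\in\PQ.
\end{equation}
Either convention of~\cite{source} alone implies~\eqref{EqProper}. If $\Rz(Q)<\infty$, take $P=Q$. If $f(0)<\infty$, take $Q$ conditioned on a set $\{\Lz\le t\}$ of positive measure; its risk is at most $t$, and its density takes at most two values.

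\section{The ERM-$f$DR Primal and Dual Problems}

\subsection{The Primal Problem}

Given $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}\label{EqReg}
\min_{P\in\PQ}\J_\lambda(P),\qquad \J_\lambda(P)\triangleq\Rz(P)+\lambda\Df{P}.
\end{equation}
Given $\eta\in[0,\infty)$, its constrained counterpart is
\begin{equation}\label{EqCon}
\min_{P\in\PQ}\Rz(P)\quad\text{s.t.}\quad\Df{P}\le\eta .
\end{equation}
Three assumptions appear in~\cite{source}:
\begin{itemize}
\item[$(a)$] On $(0,\infty)$, $f$ is differentiable and strictly convex.
\item[$(b)$] For some $\beta\in\mathbb{R}$, the function
\begin{equation}\label{EqDensity}
g_\lambda(\theta)\triangleq\dot f^{-1}\Big(-\frac{\beta+\Lz(\theta)}{\lambda}\Big)
\end{equation}
is defined and positive on $\supp Q$, and $\int g_\lambda\,\dd Q=1$.
\item[$(c)$] The empirical risk is separable: for some $c>0$, both $Q(\Lz<c)$ and $Q(\Lz>c)$ are positive.
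\end{itemize}
The following theorem is~\cite[Theorem~1]{source}, with Assumption~$(c)$ removed from its second assertion.

\begin{theorem}\label{ThMain}
Let $(a)$ and $(b)$ hold, and let $P_\lambda$ be the probability measure with $\frac{\dd P_\lambda}{\dd Q}=g_\lambda$. Then $P_\lambda$ is the unique solution to~\eqref{EqReg}. If $\Df{P_\lambda}=\eta$, it is also the unique solution to~\eqref{EqCon}.
\end{theorem}

\begin{IEEEproof}
Let $P\in\PQ$ have density $p$, and write $g=g_\lambda$. Substituting $\lambda\dot f(g)=-(\beta+\Lz)$ into~\eqref{EqGap} gives
\begin{equation}
\Lz p+\lambda f(p)=\Lz g+\lambda f(g)+\lambda b(p,g)+\beta(g-p).
\end{equation}
The last term is integrable with integral zero, and all the others are nonnegative. Integration with respect to $Q$ thus yields, in $[0,\infty]$,
\begin{equation}\label{EqIdentity}
\J_\lambda(P)=\J_\lambda(P_\lambda)+\lambda\int b(p,g)\,\dd Q .
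\end{equation}
Taking $P$ as in~\eqref{EqProper} shows that $\J_\lambda(P_\lambda)<\infty$. Hence, by~\eqref{EqTangent}, $\J_\lambda(P)>\J_\lambda(P_\lambda)$ for every $P\ne P_\lambda$, which is the first assertion.

If $\Df{P_\lambda}=\eta$, then $P_\lambda$ is feasible in~\eqref{EqCon}, and every other feasible $P$ satisfies
\begin{equation}
\Rz(P)+\lambda\eta\ge\J_\lambda(P)>\J_\lambda(P_\lambda)=\Rz(P_\lambda)+\lambda\eta ,
\end{equation}
which is the second assertion.
\end{IEEEproof}

The next lemma shows that separability makes the condition on $\eta$ necessary as well as sufficient.

\begin{lemma}\label{LemConverse}
Let $(a)$, $(b)$, and $(c)$ hold. If $P_\lambda$ solves~\eqref{EqCon}, then $\Df{P_\lambda}=\eta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppConverse}.
\end{IEEEproof}

\subsection{Examples}

The first example explains why Theorem~\ref{ThMain} survives the removal of~$(c)$. The second shows that it would not survive the removal of~\eqref{EqProper}.

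\begin{example}[Constant empirical risk]
If $(c)$ fails, then $\Lz$ is almost surely constant, and $P_\lambda=Q$. As noted in~\cite{source}, every feasible measure then solves~\eqref{EqCon}. However, the condition $\Df{P_\lambda}=\eta$ forces $\eta=0$, in which case $Q$ is the only feasible measure.
\end{example}

\begin{example}[Reverse relative entropy]
Let $f(u)=u-1-\log u$, $\lambda=1$, and $\M=\{0,1,2,\ldots\}$, with $Q(\{k\})=2^{-k-1}$. Let $\Lz(0)=0$ and $\Lz(k)=\exp(2^k)$ for $k\ge1$. With $s=1+\beta$, the function in~\eqref{EqDensity} is $1/(s+\Lz)$. Its integral decreases continuously from $\infty$ to $0$ as $s$ runs over $(0,\infty)$, so $(b)$ holds. Yet
\begin{equation}
\Df{P_1}=\int\log(s+\Lz)\,\dd Q=\infty .
\end{equation}
Identity~\eqref{EqIdentity} was derived without~\eqref{EqProper}, and it shows that every measure has infinite cost. Thus, uniqueness fails.
\end{example}

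\subsection{The Dual Problem}

Let $f^*(v)\triangleq\sup_{u\ge0}(uv-f(u))$. The dual problem in~\cite{source} is to minimize over $t\in\mathbb{R}$ the function
\begin{equation}
G(t)\triangleq t+\lambda\int f^*\Big(-\frac{t+\Lz}{\lambda}\Big)\,\dd Q .
\end{equation}
The following theorem recovers~\cite[Theorem~2 and Lemma~2]{source}. Its proof is the usual Fenchel--Young argument, as in~\cite{picard}, and does not differentiate $G$.

\begin{theorem}\label{ThDual}
Under $(a)$ and $(b)$, the number $\beta$ is the unique minimizer of $G$, and $G(\beta)=-\J_\lambda(P_\lambda)$.
\end{theorem}
\begin{IEEEproof}
By the definition of $f^*$, on $\supp Q$,
\begin{equation}\label{EqFY}
\lambda f^*\Big(-\frac{t+\Lz}{\lambda}\Big)\ge-(t+\Lz)g_\lambda-\lambda f(g_\lambda).
\end{equation}
The concave function $u\mapsto-(t+\Lz)u-\lambda f(u)$ has derivative $\beta-t$ at the interior point $u=g_\lambda$. Hence, equality holds in~\eqref{EqFY} everywhere if $t=\beta$, and nowhere otherwise. The right-hand side is integrable, with integral $-t-\J_\lambda(P_\lambda)$. Therefore, $G(t)\ge-\J_\lambda(P_\lambda)$, with equality exactly when $t=\beta$.
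\end{IEEEproof}

\section{Continuity of the Normalization Function}

Let $\mathcal{A}$ be the set of all $\lambda>0$ for which $(b)$ holds. By Theorem~\ref{ThDual}, each $\lambda\in\mathcal{A}$ determines a single $\beta$, denoted by $N(\lambda)$. The function $N$ is the normalization function of~\cite{source,isit}. In~\cite[Theorem~3]{source}, its continuity on the interior of $\mathcal{A}$ is derived from the implicit function theorem, for twice differentiable $f$. Identity~\eqref{EqIdentity} gives a stronger statement.

\begin{theorem}\label{ThCont}
Under $(a)$, the function $N$ is continuous on the whole of $\mathcal{A}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppCont}.
\end{IEEEproof}

\section{Conclusions}

This work has derived the solution to the ERM-$f$DR problem and to its constrained counterpart from one identity of a classical type: the excess cost of any measure is $\lambda$ times the integral of a tangent gap. Separability plays no part in this derivation and is relevant only to the converse. The same identity gives the continuity of the normalization function for every strictly convex and differentiable~$f$. As in~\cite[Theorem~1]{source}, the existence of the normalization factor is a hypothesis throughout.

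\appendices

\section{Proof of Lemma~\ref{LemConverse}}\label{AppConverse}

\begin{IEEEproof}
Feasibility gives $\Df{P_\lambda}\le\eta$. Suppose that the inequality is strict. By~$(c)$, for $k$ large enough, both sets
\begin{align}
\mathcal{S}&=\{\Lz<c,\ 1/k\le g_\lambda\le k\},\\
\mathcal{T}&=\{\Lz>c,\ 1/k\le g_\lambda\le k\}
\end{align}
have positive $Q$-measure. For small $\epsilon>0$, the function
\begin{equation}
p=g_\lambda+\epsilon\Big(\frac{\mathbf{1}_{\mathcal{S}}}{Q(\mathcal{S})}-\frac{\mathbf{1}_{\mathcal{T}}}{Q(\mathcal{T})}\Big)
\end{equation}
is the density of a probability measure $P$. Since $f$ is uniformly continuous on $[\frac1{2k},2k]$, this measure is feasible once $\epsilon$ is small enough. The mean of $\Lz$ under $Q$ is below $c$ on $\mathcal{S}$ and above $c$ on $\mathcal{T}$. As $\Rz(P_\lambda)$ is finite, it follows that $\Rz(P)<\Rz(P_\lambda)$, which contradicts the optimality of $P_\lambda$.
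\end{IEEEproof}

\section{Proof of Theorem~\ref{ThCont}}\label{AppCont}

\begin{IEEEproof}
Let $\lambda_j\to\lambda$ in $\mathcal{A}$, and set $\rho_j=\max\{\lambda_j/\lambda,\lambda/\lambda_j\}$. Risk and divergence are nonnegative, so each of $\J_\lambda$ and $\J_{\lambda_j}$ is at most $\rho_j$ times the other. By Theorem~\ref{ThMain},
\begin{equation}
\J_\lambda(P_{\lambda_j})\le\rho_j\J_{\lambda_j}(P_{\lambda_j})\le\rho_j\J_{\lambda_j}(P_\lambda)\le\rho_j^2\J_\lambda(P_\lambda).
\end{equation}
Since $\rho_j\to1$ and $\J_\lambda(P_\lambda)<\infty$, identity~\eqref{EqIdentity} gives $\int b(g_{\lambda_j},g_\lambda)\,\dd Q\to0$. Thus, every subsequence has a further subsequence along which $b(g_{\lambda_j},g_\lambda)\to0$ almost surely, and in particular at some $\theta\in\supp Q$. The strict monotonicity of $b(\cdot,v)$ on each side of $v$ forces $g_{\lambda_j}(\theta)\to g_\lambda(\theta)>0$. By the continuity of $\dot f$,
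\begin{equation}
N(\lambda_j)=-\Lz(\theta)-\lambda_j\dot f(g_{\lambda_j}(\theta))\to N(\lambda)
\end{equation}
along this further subsequence. Hence, the full sequence converges to $N(\lambda)$.
\end{IEEEproof}

\end{document}
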